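# Minimum Arc Covers of Setpairs: A Skew Extension of the Frank–Jordán Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheriyan, Vempala and Vetta introduced skew bisupermodular functions to treat vertex connectivity and element connectivity together. This class generalizes two older classes that obey the same min–max formula: the least number of arcs that cover the function equals the largest total requirement of an independent family of setpairs. For one class this is the theorem of Frank and Jordán, and for the other it follows from a theorem of Szigeti. We ask whether the formula survives in the common generalization. We prove that it does for all symmetric skew bisupermodular functions that are *nondegenerate*, meaning that the defining inequality holds for a pair of setpairs that actually cross. Both older classes and both applications of Cheriyan, Vempala and Vetta are nondegenerate. Throughout, every arc is available in unlimited supply. We extend the formula to degree bounds and vertex-induced costs, and deduce that the undirected relaxation has a half-integral optimum for such costs. As an application, we find a cheapest set of new arcs, under vertex-induced costs, that gives an undirected graph a uniform connectivity together with higher element connectivities between reliable terminals. The running time is polynomial in the input size and the largest requirement.

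*Mathematics Subject Classification:* 05C40, 90C27; 68R10, 90C35

## 1. Introduction

In a connectivity augmentation problem, new links may be placed between any two vertices of a network, and we want to reach a prescribed connectivity with as few links as possible. Many such problems have exact solutions, although their versions with arbitrary costs are NP-hard. The usual explanation is a min–max theorem for covering a supermodular function.

Let $V$ be a set of $n\ge2$ vertices. A *setpair* $W=(W_t,W_h)$ consists of two disjoint non-empty subsets of $V$, its *tail* and its *head*. An arc *covers* $W$ if it goes from $W_t$ to $W_h$. Given non-negative integer requirements $f(W)$, let $\tau(f)$ be the least size of a multiset of arcs that covers each $W$ at least $f(W)$ times. A family of setpairs is *independent* if no arc covers two of its members. Let $\nu(f)$ be the largest total requirement of an independent family. Clearly $\tau(f)\ge\nu(f)$.

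Equality is known in two quite different settings. Frank and Jordán [8] proved it for crossing bisupermodular functions, and thereby solved directed vertex connectivity augmentation. The second setting is that of symmetric weakly supermodular functions on cuts, which describe non-uniform edge connectivity requirements. Szigeti [13] showed that the least total size of a hypergraph covering such a function equals the largest total requirement of a family of disjoint sets. Replacing each hyperedge by a directed cycle gives $\tau=\nu$. For edge connectivity in Eulerian digraphs this goes back to Bang-Jensen, Frank and Jackson [1]. Later developments of the two lines include [4] and [3], respectively.

Cheriyan, Vempala and Vetta [5] placed the two kinds of functions in one class, the *skew bisupermodular* functions. Their purpose was approximation under arbitrary edge costs, a subject that has since advanced considerably (see [2]). We ask a different question, which seems not to have been raised: *does $\tau=\nu$ hold for symmetric skew bisupermodular functions?*

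Our answer is yes, under a convention that the uncrossing proof in [5] uses implicitly. The definition offers a choice of two inequalities, and the one that holds should belong to a pair of setpairs that cross. We call such functions *nondegenerate* (see Section 2.2). For symmetric nondegenerate functions we prove the following.

1. The formula $\tau(f)=\nu(f)$ holds (Theorem 3.1). This contains the Frank–Jordán theorem and the above consequence of Szigeti's theorem.
2. The out-degree and in-degree vectors of minimum covers are the integral bases of a supermodular function, and the two vectors can be chosen independently. This gives exact formulas for degree bounds and for costs of the form $c_{uv}=\alpha(u)+\beta(v)$ with $\alpha,\beta\ge 0$ (Theorem 4.1).
3. On the complete undirected graph with unlimited parallel edges and costs $\alpha(u)+\alpha(v)$, the setpair relaxation has a half-integral optimum (Corollary 4.4).

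Section 5 applies these results to a requirement that combines the two problems of [5]. Every pair of vertices needs $k$ disjoint paths, and pairs of reliable terminals may need more. We find an optimal augmentation by arcs in time polynomial in the input size and the largest requirement. With undirected new edges the problem is NP-hard, already for $k=0$ [11].

Let us explain why the known proofs do not carry over. Frank and Jordán add one arc at a time. This destroys the symmetry of $f$, and without symmetry the formula is false for skew bisupermodular functions. In the case of cuts one can use that an Eulerian digraph crosses a cut equally often in both directions. For setpairs this fails too.

Our proof adds pairs of opposite arcs for as long as this lowers $\nu$ by two. When it does not, we obtain an independent family of requirement $\nu-1$, which separates the problem into a lower, a middle and an upper part. The middle part is symmetric, and induction applies to it. The outer parts must absorb a single unpaired arc. The key point is that they tolerate this one unit of asymmetry (Lemma 3.5).

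Several ingredients are borrowed. The counting argument that finds a good arc is from [8]. Cutting along an antichain recalls Perles' proof of Dilworth's theorem [12], and exchanging the ends of arcs at a setpair appears in Frank and Végh [9]. That a requirement met with equality takes care of the requirements crossing it is a standard observation, used recently in [2].

Section 2 has the definitions and the uncrossing lemmas. Section 3 proves the min–max theorem, Section 4 treats degrees and costs, and Section 5 gives the algorithm and the application.

## 2. Arc Covers and Skew Bisupermodular Functions

The material in this section is adapted from [5] and [8].

For a multiset $A$ of arcs, let $d_A(W)$ be the number of arcs of $A$ that cover $W$. Define $d_z(W)$ in the same way for a non-negative vector $z$ on the arcs. We say that $A$ *satisfies* $W$ if $d_A(W)\ge f(W)$. A *cover* of $f$ satisfies all setpairs, and a *fractional cover* is a vector $z\ge0$ that does so. A setpair is *positive* if $f(W)>0$.

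A *list* is a multiset of setpairs, and functions are extended to lists by summation. The *load* of an arc in a list is the number of members that it covers. An independent family $\mathcal I$ of positive setpairs is *maximum* if $f(\mathcal I)=\nu(f)$.

### 2.1. Crossing and Independent Setpairs

Two setpairs are *dependent* if some arc covers both, that is, if their tails meet and their heads meet. We write $W\le Y$, and say that $W$ is *below* $Y$, if $W_t\subseteq Y_t$ and $W_h\supseteq Y_h$. Two setpairs *cross* if they are dependent and incomparable. Their *corners* are then the setpairs

$$W\wedge Y=(W_t\cap Y_t,\ W_h\cup Y_h),\qquad W\vee Y=(W_t\cup Y_t,\ W_h\cap Y_h).$$

(In [5] these are written $W\oplus Y$ and $W\otimes Y$.) Checking one arc at a time gives

$$d_A(W\wedge Y)+d_A(W\vee Y)\le d_A(W)+d_A(Y).\tag{1}$$

The *reverse* of $W$ is $\overline W=(W_h,W_t)$. We also use a bar to reverse all members of a list or all arcs of a multiset. Reversal inverts the order and exchanges $\wedge$ with $\vee$. If $W$ and $Y$ are comparable, then $W$ and $\overline Y$ are independent. We say that $W$ and $Y$ *overlap* if $W$ crosses $Y$ or $\overline Y$.

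A chain is covered entirely by any arc from the tail of its lowest member to the head of its highest member. A non-crossing list whose longest chain has $q$ members, counted with multiplicity, splits into $q$ antichains, and these are independent families.

**Lemma 2.1.** *Let $W$ and $Y$ cross, and let $Z$ cross neither of them.*

*(i) If $Z$ and $W\wedge Y$ are dependent, then $Z\le W\wedge Y$ or $Z\ge W$ or $Z\ge Y$.*

*(ii) If $Z$ and $W\vee Y$ are dependent, then $Z\ge W\vee Y$ or $Z\le W$ or $Z\le Y$.*

*In particular, $Z$ crosses neither corner.*

**Proof.** By reversal it suffices to prove (i). An arc covering $Z$ and $W\wedge Y$ covers one of $W,Y$, say $W$. So $Z$ and $W$ are comparable, and we may assume $Z\le W$. Now $Z_t$ meets $Y_t$, and $Z_h\supseteq W_h$ meets $Y_h$. Hence $Z$ and $Y$ are comparable. Since $Y\not\le W$, we have $Z\le Y$, and so $Z\le W\wedge Y$. ∎

### 2.2. Skew Functions

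Let $f$ be a non-negative integer function on the setpairs that is *symmetric*, so $f(W)=f(\overline W)$. We call $f$ *nondegenerate skew bisupermodular* if, for any two overlapping positive setpairs $W$ and $Y$, some $Y^*\in\{Y,\overline Y\}$ crosses $W$ and satisfies

$$f(W)+f(Y)\le f(W\wedge Y^*)+f(W\vee Y^*).\tag{2}$$

For short, a symmetric function with this property is a *skew function*.

**Remark.** The definition in [5] does not say that $Y^*$ crosses $W$. Read literally, it allows a degenerate case in which one corner has an empty side, and hence requirement zero, while the other corner carries all of $f(W)+f(Y)$. This cannot occur for $\{0,1\}$-valued functions or for functions supported on cuts. It is not needed for symmetric crossing bisupermodular functions or for generalized element connectivity (see the proof of Lemma 5.3).

Moreover, the uncrossing lemma [5, Lemma 3.2] requires its exclusion. For instance, $W=(\{1,2\},\{3,4\})$ and $Y=(\{1,3\},\{2\})$ overlap, and $(\{1\},\{3,4,5\})$ overlaps neither of them, yet it crosses $W\wedge Y$. We make no claim about the degenerate case.

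Suppose that $B=\overline B$ is a multiset of arcs. Then $d_B$ is symmetric, and (1) shows that $\max\{0,f-d_B\}$ is a skew function whenever $f$ is.

### 2.3. Uncrossing

Put $\varphi(W)=|W_t|-|W_h|$. For crossing $W$ and $Y$, we have $\varphi(W\wedge Y)+\varphi(W\vee Y)=\varphi(W)+\varphi(Y)$ and $\varphi(W\wedge Y)<\min\{\varphi(W),\varphi(Y)\}$. So replacing two crossing members of a list by their corners strictly increases $\Phi=\sum\varphi(W)^2$.

**Lemma 2.2.** *Let $f$ be a skew function and $\mathcal M$ a list. There is a non-crossing list $\mathcal N=\overline{\mathcal N}$ of positive setpairs such that $f(\mathcal N)\ge2f(\mathcal M)$ and no arc has a larger load in $\mathcal N$ than in $\mathcal M+\overline{\mathcal M}$. Consequently, if all loads in $\mathcal M$ are at most $q$, then $f(\mathcal M)\le q\,\nu(f)$.*

**Proof.** Repeatedly discard members of requirement zero, and replace overlapping members $W,Y$ by the corners in (2). The value $f(\mathcal M)$ does not decrease. Replacing $Y$ by $Y^*$ changes neither $\mathcal M+\overline{\mathcal M}$ nor $\Phi$. So by (1) the loads in $\mathcal M+\overline{\mathcal M}$ do not increase, and every replacement increases $\Phi$. The process stops after $O(n^2|\mathcal M|)$ steps, and we then take $\mathcal N=\mathcal M+\overline{\mathcal M}$.

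For the last statement, a chain of $\mathcal N$ has at most $2q$ members, so $f(\mathcal N)\le2q\,\nu(f)$. ∎

Call an arc *essential* if it covers a member of every maximum family. By symmetry, $uv$ is essential if and only if $vu$ is.

**Lemma 2.3.** *Every non-zero skew function has an essential arc.*

**Proof.** Otherwise, for each of the $N=n(n-1)$ arcs, take a maximum family that it misses. These families add up to a list of requirement $N\nu(f)$ with loads at most $N-1$. This contradicts Lemma 2.2. ∎

## 3. The Min–Max Theorem via Barriers

This section proves our main result.

**Theorem 3.1.** *If $f$ is symmetric and nondegenerate skew bisupermodular, then $\tau(f)=\nu(f)$.*

Write $\nu=\nu(f)$. A *barrier* is an independent family $\mathcal J$ of positive setpairs with the following properties.

- **(B1)** $\mathcal J\cup\overline{\mathcal J}$ is non-crossing.
- **(B2)** Every member of $\mathcal J$ is below a member of $\overline{\mathcal J}$.
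- **(B3)** Either $f(\mathcal J)=\nu$ (*type 0*), or $f(\mathcal J)=\nu-1$ and there is an essential arc $uv$ such that neither $uv$ nor $vu$ covers a member of $\mathcal J$ (*type 1*).

Put $R=\emptyset$ for type 0 and $R=\{uv\}$ for type 1. Then $f(\mathcal J)+|R|=\nu$, and neither $R$ nor $\overline R$ covers a member of $\mathcal J\cup\overline{\mathcal J}$. Every independent family $\mathcal I$ has

$$f(\mathcal I)-d_R(\mathcal I)\le f(\mathcal J),\tag{3}$$

since $uv$ is essential. The same holds for $\overline R$.

**Lemma 3.2.** *If an independent family $\mathcal I$ has property (B3), then there is a barrier of the same type.*

**Proof.** Apply Lemma 2.2 to $\mathcal I$, and let $\mathcal J$ be the set of minimal setpairs occurring in $\mathcal N$. Then $\mathcal J$ is independent and $\overline{\mathcal J}$ is the set of maximal ones. This gives (B1) and (B2).

A chain of $\mathcal N$ has at most two members. So each setpair in $\mathcal N$ is minimal or maximal, and one that occurs twice is both. Therefore $2f(\mathcal J)\ge f(\mathcal N)\ge2f(\mathcal I)$, which settles type 0. For type 1, the arcs $uv$ and $vu$ have load zero in $\mathcal N$. Hence $\mathcal J$ is not maximum, and $f(\mathcal J)=\nu-1$. ∎

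Fix a barrier $\mathcal J$. Let $\mathcal F$ consist of the positive setpairs that cross no member of $\mathcal J\cup\overline{\mathcal J}$. It is closed under reversal. By Lemma 2.1, it contains the positive corners of any two of its members that cross.

**Lemma 3.3.** *Every $W\in\mathcal F$ is comparable with a member of $\mathcal J$ and with a member of $\overline{\mathcal J}$.*

**Proof.** By reversal it suffices to consider $\mathcal J$. If the claim fails, then $\mathcal J\cup\{W\}$ is independent and has requirement more than $f(\mathcal J)$. This is impossible for type 0. For type 1 the family is maximum, so both $uv$ and $vu$ cover $W$, which is also impossible. ∎

Call $W\in\mathcal F$

- *lower* if it is below a member of $\mathcal J$,
- *upper* if it is above a member of $\overline{\mathcal J}$, that is, if $\overline W$ is lower,
- *middle* if it is above a member of $\mathcal J$ and below a member of $\overline{\mathcal J}$.

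By Lemma 3.3 these three classes exhaust $\mathcal F$. The members of $\mathcal J$ are both lower and middle. Comparable members of an independent family are equal, and this gives a fact that we use often.

> (∗) Let $W\in\mathcal F$ and $Z\in\mathcal J$ be dependent. If $W$ is below some member of $\mathcal J$, then $W\le Z$. If $W$ is above some member of $\mathcal J$, then $W\ge Z$. The same holds with $\overline{\mathcal J}$ in place of $\mathcal J$.

Let $f_{\mathcal J}$ agree with $f$ on the middle setpairs and be zero elsewhere.

**Lemma 3.4.** *The function $f_{\mathcal J}$ is a skew function.*

**Proof.** The middle class is closed under reversal. So it suffices to show that if middle setpairs $W$ and $Y$ cross and $W\wedge Y$ is positive, then $W\wedge Y$ is middle. This corner is below $W$, and hence below a member of $\overline{\mathcal J}$. By Lemma 3.3 it is comparable with some $Z\in\mathcal J$. If $Z\ge W$, then $Z=W$ by (∗), although $Y\in\mathcal F$ crosses $W$. Likewise $Z\not\ge Y$. Lemma 2.1 now gives $Z\le W\wedge Y$. ∎

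The next lemma handles the unpaired arc.

**Lemma 3.5.** *There is a multiset $P$ of $f(\mathcal J)$ arcs such that $P+R$ satisfies all lower setpairs. The same holds with $\overline R$ in place of $R$.*

**Proof.** The two statements have the same proof. Let $E$ be the set of arcs that cover a member of $\mathcal J$. For a multiset $P$ of arcs from $E$, put $g=f-d_R-d_P$. Call $P$ *extendable* if

$$g(\mathcal I)\le f(\mathcal J)-|P|$$

for every independent family $\mathcal I$ of lower setpairs, including the empty family. By (3), $P=\emptyset$ is extendable. Add arcs of $E$ to $P$ for as long as it stays extendable, and put $\mu=f(\mathcal J)-|P|$. If $\mu=0$, we are done.

Suppose that $\mu>0$. Then each $e\in E$ misses an independent family $\mathcal I_e$ of lower setpairs with $g(\mathcal I_e)=\mu$. The sum of these families is a list $\mathcal M$ of lower setpairs such that

$$g(\mathcal M)\ge\mu|E|,\quad\text{and every arc of $E$ has load at most } |E|-1.\tag{4}$$

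We make $\mathcal M$ non-crossing while keeping its members lower and preserving (4). Let $W,Y\in\mathcal M$ cross. There are two cases.

*(a) Inequality (2) holds with $Y^*=Y$.* Replace $W$ and $Y$ by their positive corners. A corner that is not positive has $g\le0$, so (1) and (2) show that (4) is preserved.

If $W\wedge Y$ is positive, it is clearly lower. If $W\vee Y$ is positive, it is comparable with some $Z\in\mathcal J$. We cannot have $Z\le W$, since (∗) would give $Z=W$, and $Y$ crosses $W$. Likewise $Z\not\le Y$. So $W\vee Y\le Z$ by Lemma 2.1.

*(b) The setpair $\overline Y$ crosses $W$, and (2) holds with $Y^*=\overline Y$.* Put $W'=W\wedge\overline Y$ and $Y'=Y\wedge\overline W$. By symmetry of $f$, we have $f(W')+f(Y')\ge f(W)+f(Y)$. The tails of $W'$ and $Y'$ are disjoint and $|R|\le1$, so

$$(f-d_R)(W')+(f-d_R)(Y')\ \ge\ f(W)+f(Y)-1.$$

All terms are integers. Hence $(f-d_R)(W')\ge f(W)$ or $(f-d_R)(Y')\ge f(Y)$, and we may assume the former. Replace $W$ by $W'$ and *leave $Y$ unchanged*. The setpair $W'$ is positive, belongs to $\mathcal F$ and is below $W$, so it is lower.

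We claim that an arc $e\in E$ covering $W'$ also covers $W$. Let $e$ cover $Z\in\mathcal J$. Lemma 2.1 gives three possibilities.

- $Z\le W'$. Then $Z<W$, contrary to (∗).
- $Z\ge\overline Y$. By (B2), the upper setpair $\overline Y$ is then below a member of $\overline{\mathcal J}$, and by (∗) it equals that member. This is impossible, as $W$ crosses $\overline Y$.
- $Z\ge W$. Then $e$ goes from $W'_t\subseteq W_t$ to $Z_h\subseteq W_h$, as claimed.

So no load on $E$ increases. Also $g(W')\ge f(W)-d_P(W)\ge g(W)$, and (4) is preserved.

The total size of the tails decreases in case (b), and in case (a) when a corner is dropped. Every other step keeps this total and increases $\Phi$. So we reach a non-crossing list.

Each chain of this list lies below a member of $\mathcal J$, and is therefore covered by a single arc of $E$. Hence the list splits into at most $|E|-1$ independent families. Extendability gives $g(\mathcal M)\le\mu(|E|-1)$, which contradicts (4). ∎

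We now assemble solutions of the three parts.

**Lemma 3.6.** *Let $P$, $Q$ and $M$ be multisets of $f(\mathcal J)$ arcs each. Suppose that $P+R$ and $Q+\overline R$ satisfy all lower setpairs, and $M$ satisfies all middle setpairs. Then there is a multiset $A$ of $f(\mathcal J)$ arcs such that $A+R$ covers $f$. The out-degrees of $A$ are those of $P$, and its in-degrees are the out-degrees of $Q$.*

**Proof.** Since $\mathcal J$ is independent, every arc of $P$ covers exactly one member of $\mathcal J$, and each $Z\in\mathcal J$ is covered exactly $f(Z)$ times. The same is true for $Q$ and $M$, and also for $M$ with respect to $\overline{\mathcal J}$.

So there are bijections $e\mapsto p_e$ from $M$ to $P$ and $e\mapsto q_e$ from $M$ to $Q$ with the following property. If $e$ covers $Z$ and $\overline{Z'}$, where $Z,Z'\in\mathcal J$, then $p_e$ covers $Z$ and $q_e$ covers $Z'$. Here $Z\le\overline{Z'}$, by (B2) and (∗).

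Let $s\in Z_t$ and $s'\in Z'_t$ be the initial vertices of $p_e$ and $q_e$. Then $ss'$ is an arc covering $Z$ and $\overline{Z'}$. Let $A$ consist of these arcs, one for each $e\in M$. It has the stated degrees. Moreover, (∗) gives the following.

- If $e$ covers a middle setpair $W$, then $Z\le W\le\overline{Z'}$, so $ss'$ covers $W$.
- If $p_e$ covers a lower setpair $W$, then $s\in W_t$ and $W\le Z$, so $ss'$ covers $W$.
- If $q_e$ covers a lower setpair $W$, then $s'\in W_t$ and $W\le Z'$, so $ss'$ covers $\overline W$.

Thus $D=A+R$ satisfies all of $\mathcal F$, and $d_D(Z)=f(Z)$ for every $Z\in\mathcal J\cup\overline{\mathcal J}$.

Suppose that $D$ fails to satisfy some setpair. Among these, choose $W$ to overlap as few members of $\mathcal J$ as possible. It overlaps some $Z\in\mathcal J$, since $W\notin\mathcal F$. Take $Z^*\in\{Z,\overline Z\}$ as in (2). Then

$$d_D(W\wedge Z^*)+d_D(W\vee Z^*)\le d_D(W)+f(Z)<f(W\wedge Z^*)+f(W\vee Z^*),$$

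so one of the corners is not satisfied. That corner is comparable with $Z^*$, and so it does not overlap $Z$. By (B1) and Lemma 2.1, every member of $\mathcal J$ that it overlaps is also overlapped by $W$. This contradicts the choice of $W$. ∎

**Proof of Theorem 3.1.** We use induction on $\sum_Wf(W)$. The case $f=0$ is trivial. Otherwise let $uv$ be an essential arc, and put $f'=\max\{0,f-d_{\{uv,vu\}}\}$. If $\nu(f')\le\nu-2$, then we add $uv$ and $vu$ to a minimum cover of $f'$, and we are done by induction.

So suppose that some independent family $\mathcal I$ has $f(\mathcal I)-d_{\{uv,vu\}}(\mathcal I)\ge\nu-1$. Both arcs are essential, so $f(\mathcal I)\ne\nu$. Hence $f(\mathcal I)=\nu-1$, and neither arc covers a member of $\mathcal I$. Lemma 3.2 gives a barrier $\mathcal J$ of type 1. We have $\nu-1\le\nu(f_{\mathcal J})\le\nu$.

If $\nu(f_{\mathcal J})=\nu-1$, then by induction $f_{\mathcal J}$ has a cover with $f(\mathcal J)$ arcs. Lemmas 3.5 and 3.6 turn it into a cover of $f$ with $\nu$ arcs.

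If $\nu(f_{\mathcal J})=\nu$, then Lemma 3.2 gives a barrier $\mathcal K$ of type 0 for $f_{\mathcal J}$. It is also one for $f$. Since $f(\mathcal K)>f(\mathcal J)$, there is a setpair $W\in\mathcal K\setminus\mathcal J$. It is middle for $\mathcal J$, so $Z<W$ for some $Z\in\mathcal J$. As $\mathcal K$ is independent, $Z$ is above no member of $\mathcal K$. Thus $f_{\mathcal K}(Z)=0<f(Z)$, and induction applies to $f_{\mathcal K}$. Lemmas 3.5 and 3.6, used with $\mathcal K$, again give a cover of $f$ with $\nu$ arcs. ∎

**Remarks.** (1) The Frank–Jordán theorem is a special case, although it does not assume symmetry. Let $p$ be a non-negative integer function with $p(W)+p(Y)\le p(W\wedge Y)+p(W\vee Y)$ for all crossing positive $W,Y$. Move all heads to a disjoint copy of $V$, and give both $W$ and $\overline W$ the requirement $p(W)$. This defines a skew function $f$ with $\tau(f)=2\tau(p)$ and $\nu(f)=2\nu(p)$.

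(2) Symmetry cannot be dropped from Theorem 3.1. Let $V=\{0,1,2,3\}$ and write $[X]=(X,V\setminus X)$. Put $f[\{1,2,3\}]=6$, and for $i=1,2,3$ put $f[\{i\}]=2$ and $f[\{0,i\}]=1$. All other requirements are zero. The only overlapping positive pairs are $W=[\{0,i\}]$ and $Y=[\{0,j\}]$. For these, $\overline W$ crosses $Y$ and $f(\overline W\wedge Y)=2$, so $f$ is skew bisupermodular in the sense of [5]. Here $\nu(f)=7$, whereas a cover needs six arcs into $0$ and two more for the setpairs $[\{0,i\}]$.

## 4. Degree Bounds and Vertex-Induced Costs

For $X\subseteq V$, let $\eta(X)$ be the largest requirement of an independent family whose tails all lie in $X$. By symmetry, heads give the same value. The function $\eta$ is monotone, with $\eta(\emptyset)=0$ and $\eta(V)=\nu$. For a vector $m$ on $V$, write $m\ge\eta$ if $m(X)\ge\eta(X)$ for all $X$. For $\alpha\colon V\to\mathbb R_+$, put

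$$\hat\eta(\alpha)=\int_0^\infty\eta(\{v:\alpha(v)>\theta\})\,d\theta .$$

The next theorem extends the results of [8] on degrees and costs.

**Theorem 4.1.** *Let $f$ be symmetric and nondegenerate skew bisupermodular.*

*(i) Let $m^+,m^-\in\mathbb Z_+^V$. There is a cover with out-degrees at most $m^+$ and in-degrees at most $m^-$ if and only if $m^+\ge\eta$ and $m^-\ge\eta$. In that case there is one with $\nu(f)$ arcs.*

*(ii) Let each arc $uv$ cost $\alpha(u)+\beta(v)$, where $\alpha,\beta\ge0$. The least cost of a cover, and also of a fractional cover, is $\hat\eta(\alpha)+\hat\eta(\beta)$.*

**Lemma 4.2.** *The function $\eta$ is supermodular.*

**Proof.** Let $\mathcal I$ and $\mathcal I'$ attain $\eta(X)$ and $\eta(X')$. Let $a(v)\in\{0,1,2\}$ count how many of $X,X'$ contain $v$. Lemma 2.2, applied to $\mathcal I+\mathcal I'$, gives a non-crossing list $\mathcal N$ in which each arc $uv$ has load at most $a(u)+a(v)$.

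Let $a_t(W)$ and $a_h(W)$ be the minima of $a$ over $W_t$ and $W_h$. A chain of $\mathcal N$ from $W$ up to $Y$ has at most $a_t(W)+a_h(Y)$ members. Order equal members of $\mathcal N$ arbitrarily, and define

$$\lambda(Y)=\max\{\,q-a_t(W^1)\ :\ W^1<\dots<W^q=Y\text{ is a chain of }\mathcal N\,\}.$$

Then $1-a_t(Y)\le\lambda(Y)\le a_h(Y)$, and $\lambda$ increases strictly along chains. So the levels $\lambda=-1,0,1,2$ split $\mathcal N$ into four independent families.

The tails of level $-1$ and the heads of level $2$ lie in $X\cap X'$. The tails of level $0$ and the heads of level $1$ lie in $X\cup X'$. Hence

$$2\eta(X)+2\eta(X')\le f(\mathcal N)\le2\eta(X\cap X')+2\eta(X\cup X').\qquad∎$$

A *base* is a vector $b\in\mathbb Z_+^V$ with $b\ge\eta$ and $b(V)=\nu$. We use two standard facts about monotone integer supermodular functions [6].

- Every integer vector $m\ge\eta$ dominates a base.
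- For any ordering $v_1,\dots,v_n$ of $V$, the *greedy* vector $b(v_i)=\eta(\{v_1,\dots,v_i\})-\eta(\{v_1,\dots,v_{i-1}\})$ is a base.

**Lemma 4.3.** *For any two bases $b^+$ and $b^-$, there is a cover with out-degrees $b^+$ and in-degrees $b^-$. In particular, some minimum cover is a union of arc-disjoint directed cycles.*

**Proof.** First let $b^+=b^-=b$. Add two new vertices to $V$ to obtain $V^*$, and let $b$ have value $\nu$ on each of them. The *star* $S_v=(\{v\},V^*\setminus\{v\})$ is below every setpair whose tail contains $v$, and is independent of all others. So stars overlap nothing. Extend $f$ to a function $f^*$ on $V^*$ by giving $S_v$ and $\overline{S_v}$ requirement $b(v)$, and all other new setpairs requirement zero. Then $f^*$ is a skew function.

We claim that $\nu(f^*)\le3\nu$. Consider an independent family of positive setpairs. If it has no reversed star, and has the stars $S_v$ for $v\in O$, then its requirement is at most

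$$b(O)+\eta(V\setminus O)\le b(V^*)=3\nu.$$

The case with no star is symmetric. Otherwise the family has one star and one reversed star, at the same vertex $v$, because $S_v$ and $\overline{S_w}$ are dependent for $v\ne w$. Its requirement is then at most $2b(v)+\nu\le3\nu$.

By Theorem 3.1, $f^*$ has a cover with at most $3\nu$ arcs. The stars force its out-degrees and in-degrees to equal $b$. The arcs inside $V$ cover $f$, so there are at least $\nu=b(V)$ of them. These arcs therefore have the required degrees.

For general bases, take such covers $A^+$ and $A^-$ for $b^+$ and $b^-$. Apply Lemma 3.6 to a barrier of type 0, with $P=M=A^+$ and $Q=A^-$. ∎

**Proof of Theorem 4.1.** The out-degree vector $m$ of any fractional cover has $m\ge\eta$, and so does the in-degree vector. This gives necessity in (i). For sufficiency, apply Lemma 4.3 to bases dominated by $m^+$ and $m^-$.

For (ii), any $m\ge\eta$ has

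$$\sum_v\alpha(v)m(v)=\int_0^\infty m(\{v:\alpha(v)>\theta\})\,d\theta\ \ge\ \hat\eta(\alpha).$$

Equality holds for the greedy base in non-increasing order of $\alpha$. Apply Lemma 4.3 to the greedy bases of $\alpha$ and $\beta$. ∎

We return to the undirected relaxation of [5], here on the complete graph and without upper bounds on the variables. Let $\delta(W)$ be the set of edges between $W_t$ and $W_h$.

**Corollary 4.4.** *Let $f$ be a skew function and $\alpha\ge0$. The linear program*

$$\min\Big\{\sum_{\{u,v\}}(\alpha(u)+\alpha(v))\,x_{uv}\ :\ x(\delta(W))\ge f(W)\ \ \forall\, W,\quad x\ge0\Big\}$$

*has value $\hat\eta(\alpha)$ and a half-integral optimal solution. Its integrality ratio is at most $2$, and it has an integral optimal solution if all values of $f$ are even.*

**Proof.** Placing $x_{uv}$ on both $uv$ and $vu$ gives a fractional cover of twice the cost. So the value is at least $\hat\eta(\alpha)$. Conversely, take a cheapest cover for $\beta=\alpha$, and replace each arc by half an edge. The result is feasible because $f$ is symmetric, and it costs $\hat\eta(\alpha)$. Rounding up at most doubles the cost. If $f$ is even, apply the first statement to $f/2$. ∎

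The constant $2$ is best possible. With requirement one on every cut and equal costs, the ratio is $2-2/n$.

## 5. An Algorithm for Augmenting Vertex and Element Connectivity

We are given an undirected graph $G=(V,E_G)$, a set $T\subseteq V$ of reliable *terminals*, an integer $k\ge0$, and integers $r_{ij}=r_{ji}\ge k$ for the pairs of distinct terminals. For all other pairs of distinct vertices, put $r_{ij}=k$. An *augmentation* is a multiset $A$ of new arcs such that, for every ordered pair $i\ne j$, the mixed graph $G+A$ has $r_{ij}$ paths from $i$ to $j$ that share no edge, no arc and no internal non-terminal. For $T=\emptyset$ and $k<n$ this is $k$-vertex connectivity. For $k=0$ it is element connectivity.

Let $p(W)=|V\setminus(W_t\cup W_h)|$, and let $d_G(W)$ count the edges of $G$ in $\delta(W)$. By Menger's theorem, the augmentations are the covers of

$$f(W)=\begin{cases}\max\Big\{0,\ \max\limits_{i\in W_t,\,j\in W_h}r_{ij}-p(W)-d_G(W)\Big\},&\text{if }T\subseteq W_t\cup W_h;\\[4pt] 0,&\text{otherwise.}\end{cases}\tag{5}$$

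**Theorem 5.1.** *The least size of an augmentation is $\nu(f)$, for $f$ as in (5). Each of the following can be found in time polynomial in the input size and $\max r_{ij}$:*

*(i) a cheapest augmentation for rational costs $\alpha(u)+\beta(v)$ with $\alpha,\beta\ge0$;*

*(ii) a smallest augmentation within given upper bounds on the out-degrees and in-degrees, if one exists.*

We derive this from a general algorithm. A *rule* is a condition on a setpair $W$ of one of the forms

$$a\in W_t\Rightarrow b\in W_t,\qquad a\in W_h\Rightarrow b\in W_h,\qquad a\in W_t\Rightarrow b\notin W_h,$$

where $a,b\in V$. A *constrained separation oracle* receives a rational vector $z\ge0$, an arc $uv$ and a set of rules. It returns a setpair $W$ that is covered by $uv$, obeys the rules and has $d_z(W)<f(W)$, or it reports that there is none.

**Theorem 5.2.** *Let a skew function $f$ be given by an evaluation oracle and a constrained separation oracle. Then a maximum family and the covers in Theorems 3.1 and 4.1 can be found in time polynomial in $n$, $\max f$ and the encoding length of the costs or bounds.*

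**Proof.** We follow the proof of Theorem 3.1, which makes one recursive call at each level.

*Separation.* Fix a setpair $Z$, and consider the condition "if $W$ and $Z$ are dependent, then $Z\le W$." For setpairs $W$ covered by $uv$, this condition is a set of rules. Indeed, if $v\notin Z_h$, then it says that $W$ and $Z$ are independent, so $a\in W_t\Rightarrow b\notin W_h$ for all $a\in Z_t$ and $b\in Z_h$. If $v\in Z_h$, then it says that $a\in W_t$ implies $Z_t\subseteq W_t$ and $W_h\subseteq Z_h$, for all $a\in Z_t$. The condition "if $W$ and $Z$ are dependent, then $W\le Z$" is handled symmetrically.

By Lemma 3.3, (B2) and (∗), a positive setpair is middle exactly when it meets the first condition for all $Z\in\mathcal J$ and the second for all $Z\in\overline{\mathcal J}$. It is lower exactly when it meets the second for all $Z\in\mathcal J\cup\overline{\mathcal J}$. Arcs subtracted from $f$ can be added to $z$ instead. So we can separate the constraints of every function in the recursion, and also those of its lower setpairs.

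*Maximum families and essential arcs.* Let $f$ now denote the current function. With a separation oracle, the ellipsoid method finds in polynomial time a smallest fractional cover $z$ and an optimal dual solution $y$ with polynomially many non-zero entries, say $q$ [10, Theorem 6.4.9 and Lemma 6.5.15]. Both have value $\nu$, by Theorem 3.1. By complementary slackness, every arc in the support of $z$ is essential.

Put $N=q\nu+1$, and take $\lfloor Ny_W\rfloor$ copies of each $W$. This list has loads at most $N$, at most $Nn^2$ members, and requirement more than $N(\nu-1)$. The procedure of Lemma 2.2 turns it into at most $2N$ independent families, of total requirement more than $2N(\nu-1)$. One of them is maximum. Barriers are then found as in Lemma 3.2.

*The lower part.* In Lemma 3.5, $P$ is extendable if and only if some vector $z\ge0$ on $E$, of total value $f(\mathcal J)-|P|$, makes $P+R+z$ satisfy the lower setpairs. Such a vector clearly implies extendability. Conversely, the proof of that lemma completes any extendable $P$. So linear programming lets us build $P$ one arc at a time.

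*Depth of the recursion.* At most $n^2\max f$ calls decrease $\nu$. The other calls use barriers $\mathcal K_1,\mathcal K_2,\dots$ of type 0. All functions after the one using $\mathcal K_j$ are supported on setpairs that are middle for $\mathcal K_j$. Hence $\bigcup_i\mathcal K_i$ is non-crossing. It has at most $2n^3$ members, because those covered by one arc form a chain along which $\varphi$ increases strictly.

We saw that $\mathcal K_i$ has a member $W$ strictly above a setpair $Z$ that is positive at that stage. For $j<i$, this $Z$ is above a member of $\mathcal K_j$, so $W\notin\mathcal K_j$. Thus each $\mathcal K_i$ contributes a new member, and the depth is polynomial.

*Degrees and costs.* By Theorem 4.1 and its proof, an integer vector $m$ has $m\ge\eta$ exactly when some fractional cover has out-degrees at most $m$. This can be tested by linear programming. Start from the given bounds capped at $\nu$, or from the constant vector $\nu$. Lower the coordinates one after another as far as possible. This gives a base, and from the constant vector it gives the greedy base for the chosen order.

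Finally, apply Lemma 4.3. The function $f^*$ inherits the oracles, since its new positive setpairs can be checked one by one. ∎

**Lemma 5.3.** *The function in (5) is a skew function, and it has a polynomial-time constrained separation oracle.*

**Proof.** For $X\subseteq T$, let $\gamma(X)=\max\{r_{ij}-k:i\in X,\ j\in T\setminus X\}$, with $\gamma(\emptyset)=\gamma(T)=0$. This function is symmetric and weakly supermodular [7, Proposition 5.4]. That is, for all $X,X'\subseteq T$, some $X^*\in\{X',T\setminus X'\}$ has

$$\gamma(X)+\gamma(X^*)\le\gamma(X\cap X^*)+\gamma(X\cup X^*).\tag{6}$$

If $T\subseteq W_t\cup W_h$, then $f(W)=\max\{0,\ k+\gamma(W_t\cap T)-p(W)-d_G(W)\}$.

Let $W$ and $Y$ be overlapping and positive. Reversing $Y$ if necessary, assume that they cross. If $W$ also crosses $\overline Y$, choose $Y^*$ so that (6) holds for $X=W_t\cap T$ and $X^*=Y^*_t\cap T$. Otherwise $W$ and $\overline Y$ are independent, so $W_t\cap Y_h$ or $W_h\cap Y_t$ is empty. Then $W_t\cap T$ and $Y_t\cap T$ are nested, and (6) holds with $Y^*=Y$.

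In both cases $Y^*$ crosses $W$, and each corner has all terminals in its tail or head. The function $p$ satisfies (1) with equality, and $d_G$ satisfies (1). Both are symmetric, so (2) follows.

For the oracle, build a network with two nodes $a'$ and $a''$ for each $a\in V$. Represent $W$ by the source side

$$\{a':a\in W_t\}\cup\{a'':a\notin W_h\}.$$

The network has the following arcs.

- The arc $a'a''$ has infinite capacity.
- The arc $a''a'$ has capacity $1$ if $a\notin T$, and infinite capacity otherwise.
- For $a\ne b$, the arc $a'b''$ has capacity $z_{ab}$ plus the number of edges of $G$ between $a$ and $b$.
- Rules of the three forms add arcs $a'b'$, $b''a''$ and $a'b''$, respectively, of infinite capacity.

For each pair $i\ne j$, force $u',i'$ to the source side and $v'',j''$ to the sink side. The finite cuts correspond to the setpairs that are covered by $uv$ and $ij$, obey the rules, and have $T\subseteq W_t\cup W_h$. The capacity of such a cut is $d_z(W)+d_G(W)+p(W)$. So it suffices to compare a minimum cut with $r_{ij}$. ∎

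Theorem 5.1 follows from Lemma 5.3 together with Theorems 3.1 and 5.2.
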